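# Model-Free Inference for Nash Equilibria in Single and Multi-Player Performative Prediction: Method and Exact Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient inference for Nash equilibria in performative prediction is available when the target is the equilibrium of a fitted parametric model. We solve the corresponding problem for the true equilibrium, with no model of the distribution map. The target may be a coordinate of the equilibrium, a player's equilibrium risk, or a weighted welfare. For strongly monotone games with any number of players and any smoothness order $s>2$, we determine the shortest asymptotic length that a uniformly valid equal-tailed confidence interval can guarantee, including the exact constant, over all adaptive deployment policies. The constant is a sum of one term per player, multiplied by the sharp constant in the Landau–Kolmogorov inequality. It is attained when the players experiment one at a time and report only summary statistics. Simultaneous experiments and pooled data cannot improve it. Equilibrium welfare admits root-$N$ intervals exactly when its gradient vanishes at the equilibrium, a condition that is automatic for one player but not for several. We also find the sharp error gap between the true and the plug-in equilibrium.

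## 1 Introduction

In *performative prediction*, the data on which a model is evaluated respond to that model [2]. When several decision makers serve one population, each one's data respond to all of the deployed models [3].

Take two lenders who each choose a scoring rule. Borrowers adjust their applications and move between the lenders. A lender would like to know which rule it will use once neither side can gain by changing, and a regulator would like to know the total loss at that point. Both questions concern the Nash equilibrium
$$
\theta_{PO}^i=\arg\min_{\theta^i\in\Theta_i}\mathcal L_i(\theta^i,\theta_{PO}^{-i}),\qquad 
\mathcal L_i(\theta)=\mathbb E_{Z^i\sim\mathcal D_i(\theta)}\,\ell_i(\theta,Z^i),\qquad i\in[m].
$$
The maps $\mathcal D_i$ are unknown and can be studied only by deploying models.

Zhang, Hou and Zhang [1] fit a parametric *distribution atlas* to these maps. They prove a central limit theorem and a convolution theorem for the equilibrium of the best-fitting member. If the atlas is wrong, that equilibrium is generally at a fixed distance from $\theta_{PO}$, and their intervals shrink around the wrong point. Their efficiency bound also treats the deployment design as given.

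We ask how precisely $\theta_{PO}$ itself, and the risks incurred there, can be inferred when the design is free and no atlas is trusted.

### 1.1 Overview of our results

For given $(b,c)\ne0$, the target is
$$
\psi=W(\theta_{PO}),\qquad W(\theta)=\langle b,\theta\rangle+\sum_{i=1}^m c_i\mathcal L_i(\theta).
$$
Let $J$ be the Jacobian of $(\nabla_i\mathcal L_i)_{i\in[m]}$ at $\theta_{PO}$, and let $\sigma_i^2$ be the variance of $\ell_i$ there. Define
$$
a=(a_1,\dots,a_m)=J^{-\top}\nabla W(\theta_{PO}),\qquad \tau^2=\sum_i c_i^2\sigma_i^2 .
$$
If $M_i$ bounds the order-$s$ smoothness of $\mathcal L_i$, put
$$
\boxed{\ \Omega_N(u)=C_s\sum_{i=1}^m\|a_i\|\,M_i^{1/s}\Big(\frac{u\sigma_i}{\sqrt N}\Big)^{1-1/s}+\frac{u\tau}{\sqrt N}\ }\tag{1}
$$
Here $C_s$ is the sharp Landau–Kolmogorov constant of Section 2.2. For example, $C_3=(9/8)^{1/3}$.

**Theorem 1 (Exact efficiency, informal).** *Let $z$ be the normal $(1-\alpha/2)$-quantile. From $N$ deployments one can construct a uniformly valid equal-tailed $(1-\alpha)$ interval for $\psi$ of length $(2+o_P(1))\Omega_N(z)$. In the local minimax sense, no adaptive policy and no valid equal-tailed interval can replace $2$ by a smaller number. For noninteger $s$, this is impossible at each individual smooth game in the interior of the model.*

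The theorem has three consequences.

1. **The players' contributions add linearly.** Every player receives an observation in every round, so one might expect simultaneous experiments to help. They do not improve even the constant.
2. **Externalities decide the rate.** Root-$N$ inference is possible exactly when $\nabla W(\theta_{PO})=0$. For the optimal risk of one player this always holds. For welfare in a game, it requires the marginal externalities to cancel.
3. **A correct atlas does not help.** The lower bound holds at quadratic games. An interval that stays valid when the atlas is wrong gains nothing to first order when such an atlas is right.

The main difficulty is the lower bound for $m\ge2$. It needs a perturbation that is extremal for every player at once, yet reveals no more information at any deployment than a perturbation of one player would. We construct it by proving that radial extension from the line to $\mathbb R^d$ does not increase higher-order Hölder seminorms (Lemma 2).

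### 1.2 Related Work

**Performative prediction.** The framework is due to [2], its multi-player version to [3], and plug-in optimization to [4]. Inference for retraining and stable points is developed in [5, 6, 7, 1]. The closest work is the theory of plug-in Nash equilibria in [1].

**Derivative-free optimization and games.** For $m=1$, locating $\theta_{PO}$ from observed losses is the Kiefer–Wolfowitz problem [8, 9]. The rate $N^{-(s-1)/(2s)}$ is classical [10], and its dependence on dimension is now known up to constants [11, 12, 13]. The lower bounds in [12, 13] multiply a linear function by a radial cutoff. Our perturbation has the same shape, and Lemma 2 shows that the right radial profile loses no constant.

Lam, Li and Zhang [14] study minimax constants for finite differences under fixed designs. Root-$N$ estimation of a single optimal value appears in [15, 16]. Rates for strongly monotone games appear in [17, 18]. We know of no earlier exact constant for confidence intervals at finite smoothness over sequential designs, even for $m=1$.

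**Optimal confidence intervals.** We use the modulus-of-continuity method of Donoho [19], Low [20], and Armstrong and Kolesár [21]. Bias-aware intervals and the limits of adaptation come from these works, which take the sampling design as given. Sampling in proportion to a representing measure goes back to Elfving [22]. Our likelihood argument is in the spirit of Armstrong [23].

**Approximation theory.** The constant $C_s$ for integer $s$ is Kolmogorov's [24], and its dual is Stechkin's differentiation problem [25]. Results related to Lemma 2 are known for powers of the norm [26] and for trace functions [27]. We pass from integer to fractional orders by the exact interpolation argument of Peetre [28].

### 1.3 Notation and Definitions

Vector norms are Euclidean, and $\|D^kf\|$ is the multilinear operator norm. For $s>0$ and $k=\lceil s\rceil-1$, write
$$
[f]_s=\sup_{x\ne y}\frac{\|D^kf(x)-D^kf(y)\|}{\|x-y\|^{s-k}} .
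$$
For integer $s$ and $f\in C^s$ on a convex set, this equals $\sup\|D^sf\|$. Throughout, $\kappa=1-1/s$, $\Phi$ is the standard normal distribution function, $\alpha\in(0,1)$, and $z=\Phi^{-1}(1-\alpha/2)$.

## 2 Preliminaries

### 2.1 Problem Setup

Player $i$ acts in a compact convex set $\Theta_i\subset\mathbb R^{d_i}$ and has a known loss $\ell_i$ with values in $[0,1]$. Let $\Theta=\prod_i\Theta_i\subset\mathbb R^d$ and $G=(\nabla_i\mathcal L_i)_{i\in[m]}$.

In round $t\le N$, a *policy* chooses $\theta_t\in\Theta$, possibly at random, using all past data of all players. It then observes $(Z_t^1,\dots,Z_t^m)\sim\prod_i\mathcal D_i(\theta_t)$. The product form is as in [1].

**Assumption 1.** Fix $s>2$, $0<\gamma<\min(1,s-2)$, and positive constants $M_i,\Lambda,\mu,r$.

1. (Own smoothness) $[\mathcal L_i(\cdot,\theta^{-i})]_s\le M_i$ for all $i$ and $\theta^{-i}$.
2. (Continuous Jacobian) $\sup\|D\mathcal L_i\|+\sup\|D^2\mathcal L_i\|+[\mathcal L_i]_{2+\gamma}\le\Lambda$ for all $i$.
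3. (Identification) $G$ is $\mu$-strongly monotone, and the unique equilibrium $\theta_{PO}$ is at distance at least $r$ from $\partial\Theta$.

Let $\mathscr D$ be the class of maps satisfying Assumption 1. Let $\mathscr D^{\rm joint}\subset\mathscr D$ be the subclass in which $[\mathcal L_i]_s\le M_i$ holds jointly in all actions. Our interval is valid on the larger class, while our lower bound assumes validity only on the smaller one.

**Definition 1 (Honesty).** A sequence of policies and intervals $[\psi_N^-,\psi_N^+]$ is *honest* on a class if
$$
\limsup_N\sup_{\mathcal D}\mathbb P_{\mathcal D}(\psi>\psi_N^+)\le\frac\alpha2,\qquad 
\limsup_N\sup_{\mathcal D}\mathbb P_{\mathcal D}(\psi<\psi_N^-)\le\frac\alpha2,
$$
where the suprema run over that class.

Write $\sigma_i^2(\theta)$ for the variance of $\ell_i(\theta,Z^i)$ under $\mathcal D_i(\theta)$, so that $\sigma_i=\sigma_i(\theta_{PO})$.

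**Definition 2.** A map in $\mathscr D$ is:

- *nondegenerate* if every $\sigma_i(\cdot)$ is continuous and positive at $\theta_{PO}$;
- *interior* if, in addition, $\mathcal L_i\in C^{\lceil s\rceil}(\Theta)$ and $[\mathcal L_i]_s<M_i$ for all $i$, and conditions 2 and 3 hold with a smaller $\Lambda$ and larger $\mu,r$;
- *flat* if it is interior and either $s$ is not an integer or $D^s\mathcal L_i(\theta_{PO})=0$ for all $i$.

At a flat map, the seminorm $[\mathcal L_i]_s$ on a shrinking ball around $\theta_{PO}$ tends to zero.

### 2.2 Sharp Numerical Differentiation

Define
$$
C_s=\sup\{f'(0):\ f:\mathbb R\to[-1,1],\ [f]_s\le1\}.
$$
For integer $s$, Kolmogorov's theorem [24] gives
$$
C_s=\frac{K_{s-1}}{K_s^{1-1/s}},\qquad K_n=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(n+1)}}{(2j+1)^{n+1}} .
$$
We need its dual form on a bounded interval.

**Lemma 1 (Differentiation rule).** *For each $R\ge1$ there are probability measures $\nu_R^\pm$ on $[-R,R]$ and numbers $A_R,B_R\ge0$ such that*
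$$
\Big|f'(0)-\frac{A_R}2\int f\,d(\nu_R^+-\nu_R^-)\Big|\le B_R[f]_s\tag{2}
$$
*for every $f$ on $[-R,R]$ with $[f]_s<\infty$. The sum $A_R+B_R$ decreases to $C_s$ as $R\to\infty$, and $\inf_RA_R>0$.*

## 3 Nash Equilibria

### 3.1 Turn-Taking Estimation

If $\tilde\theta$ is near the equilibrium, then
$$
\psi\approx W(\tilde\theta)-\sum_i\langle a_i,G_i(\tilde\theta)\rangle .
$$
After a short pilot, each player therefore needs only one directional derivative of its own risk. The procedure estimates these derivatives with (2) and divides the rounds according to their noise levels.

**Algorithm 1 (Turn-taking inference).**

**Input:** $N$, $\alpha$, $(b,c)$, the constants of Assumption 1, and a tuning value $u>0$. The default is $u=z$.

**Step 1.** Run the pilot of Lemma 3 for $N_0=o(N)$ rounds. It returns estimates $\tilde\theta,\hat J,\hat w$ of $\theta_{PO},J,\nabla W(\theta_{PO})$, and estimates $\hat\sigma_i\in[1/\log N,1]$. Set $\hat a=\hat J^{-\top}\hat w$, and write $\hat a_i=\|\hat a_i\|e_i$ with $\|e_i\|=1$.

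**Step 2.** Take $\nu^\pm,A,B$ from Lemma 1 with $R=\log N$. Set
$$
h_i=\Big(\frac{u\hat\sigma_i}{M_i\sqrt N}\Big)^{1/s},\qquad 
p_i=\frac{A\|\hat a_i\|\hat\sigma_i}{h_i},\qquad 
p_0=\Big(\sum_ic_i^2\hat\sigma_i^2\Big)^{1/2},\qquad p=\sum_{i=0}^mp_i .
$$
With $N'=N-N_0-4(m+1)$, let $n_i=2+\lfloor N'p_i/(2p)\rfloor$ for $0\le i\le m$.

**Step 3.** Deploy $\tilde\theta$ for $2n_0$ rounds. Each player $i$ records its values of $c_i\ell_i$.

**Step 4.** For each $i$ in turn, hold the other players at $\tilde\theta^{-i}$ and repeat the following $n_i$ times. Draw independent $T^\pm\sim\nu^\pm$, deploy $\tilde\theta^i+h_iT^\pm e_i$, observe the two losses $\ell_i^\pm$, and record
$$
-\frac{A\|\hat a_i\|}{2h_i}\,(\ell_i^+-\ell_i^-).
$$

**Step 5.** Steps 3 and 4 give $2m$ samples. Let $\hat\psi$ be $\langle b,\tilde\theta\rangle$ plus the sum of their means. Let $\hat v^2$ be the sum of their unbiased sample variances, each divided by its sample size. Put
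$$
\hat\Delta=B\sum_i\|\hat a_i\|M_ih_i^{s-1},\qquad \bar v=N^{-1/2}+\|\hat a\|N^{-\kappa/2}.
$$

**Output:** $\psi_N^\pm=\hat\psi\pm(\hat\Delta+z\hat v+\bar v/\log N)$. If a step is undefined or leaves $\Theta$, return $\mathbb R$.

The players report only sample means and variances. For $s=3$ and $u=z$, one may use the central difference with step $(3z\hat\sigma_i/(M_i\sqrt N))^{1/3}$ in Step 4.

### 3.2 Validity and Asymptotic Normality

**Theorem 2 (Validity, length and normality).** *Fix $u>0$.*

1. *Algorithm 1 is honest on $\mathscr D$.*
2. *At every nondegenerate map, $(\hat\Delta+u\hat v)/\Omega_N(u)\xrightarrow{P}1$. With $u=z$,*
$$
\frac{\psi_N^+-\psi_N^-}{2\Omega_N(z)}\xrightarrow{P}1 .
$$
3. *If the map is flat, or is nondegenerate with $a=0$, then $(\hat\psi-\psi)/\hat v\xrightarrow{d}N(0,1)$. When $a=0$, also $\sqrt N\,\hat v\xrightarrow{P}\tau$.*

### 3.3 Efficiency

The next theorem allows arbitrary adaptive policies and full use of the pooled observations $Z_t^i$.

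**Theorem 3 (Exact efficiency bound).** *Consider any procedure that is honest on $\mathscr D^{\rm joint}$.*

1. *At every flat map and for every $u>0$,*
$$
\liminf_N\mathbb P\big(\psi_N^+-\psi\ge\Omega_N(u)\big)\ge\Phi(z-u),\tag{3}
$$
*and likewise for $\psi-\psi_N^-$. Algorithm 1 with tuning value $u$ attains equality.*
2. *At every flat map and for every $\rho\in(0,1)$,*
$$
\liminf_N\mathbb P\big(\psi_N^+-\psi_N^-\ge2\rho\,\Omega_N(z)\big)\ge2\Phi\big((1-\rho)z\big)-1>0.\tag{4}
$$
3. *Every interior map is a limit in total variation, uniformly in $\theta$, of flat maps with the same $\theta_{PO}$, $\psi$ and $\Omega_N$.*

Thus $2\Omega_N(z)$ is the smallest length that can be guaranteed with probability tending to one. This holds pointwise at flat maps, and in the local minimax sense at all interior maps. Taking $u=z$ in (3) also shows that the asymptotic median distance from each endpoint to $\psi$ is optimal at flat maps.

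The least favourable perturbation of player $i$'s risk has the form
$$
g_i(x)=-\frac{\langle e_i,x^i\rangle}{\|x\|}\,f_i(\|x\|),
$$
where $f_i$ is a rescaled near-extremal function for $C_s$. The squares of the first factors sum to at most one over the players, which limits the information in any deployment. The following lemma shows that these factors cost no smoothness.

**Lemma 2 (Radial extension).** *Let $F\in C^\infty(\mathbb R)$ be even, and let $F^\circ(x)=F(\|x\|)$ on $\mathbb R^d$. Then $[F^\circ]_q\le[F]_q$ for every real $q>2$.*

**Corollary 1 (When root-$N$ inference is possible).** *At an interior map, an honest interval of length $O_P(N^{-1/2})$ exists if and only if $\nabla W(\theta_{PO})=0$. Otherwise the optimal order is $N^{-(s-1)/(2s)}$.*

For $W=\mathcal L_i$, the condition says that the opponents have no marginal effect on player $i$ at the equilibrium. For a convex welfare loss $W=\sum_ic_i\mathcal L_i$, it says that the equilibrium is socially optimal.

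**Example 1.** Consider an interior two-player map with
$$
\mathcal L_i=\text{const}+\tfrac\lambda2(\theta^i)^2+\beta\theta^i\theta^{-i}+\xi\theta^{-i},\qquad|\beta|<\lambda .
$$
Take $s=3$, $M_i=M$, $\sigma_i=\sigma$ and $W=\mathcal L_1+\mathcal L_2$. The optimal half-length is
$$
\frac{|\xi|}{\lambda+\beta}\Big(\frac{9Mz^2\sigma^2}N\Big)^{1/3}\quad\text{if }\xi\ne0,\qquad\qquad z\sigma\sqrt{2/N}\quad\text{if }\xi=0 .
$$
The externality $\xi$ changes neither player's incentives, but it changes the rate.

**Remark 1 (Scope).** The bounds $M_i$ are inputs, and (3) shows that they cannot be replaced by estimates without losing honesty. If only total coverage $1-\alpha$ is required, with $\alpha<1/2$, Theorem 3 applies with $\Phi^{-1}(1-\alpha)$ in place of $z$. At the 95% level this leaves a possible gain of less than 17%. We do not determine the exact constant for that criterion, for squared error, or for $s\le2$. The dimension is fixed, and the players are assumed to follow the protocol.

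### 3.4 Error Gap between True and Plug-in Nash Equilibria

The same constant governs misspecification. Think of $\mathcal D^0$ below as the fitted member of an atlas.

**Theorem 4 (Sharp error gap).** *Let $\mathcal D^0$ be flat, with risks $\mathcal L_i^0$ and vector $a$. Fix $\lambda_1,\dots,\lambda_m>0$. As $\eta\to0$,*
$$
\sup_{\substack{\mathcal D\in\mathscr D\\ \|\mathcal L_i-\mathcal L_i^0\|_\infty\le\lambda_i\eta\ \forall i}}|\psi(\mathcal D)-\psi(\mathcal D^0)|
=C_s\sum_i\|a_i\|M_i^{1/s}(\lambda_i\eta)^{\kappa}+o(\eta^\kappa).
$$

Compare this with (1) when $a\ne0$. To first order, $N$ optimally chosen deployments give the same precision as a model whose risks are known to be accurate within $z\sigma_i/\sqrt N$.

**Remark 2.** The Jacobian must enter such a bound. The Error Gap theorem of [1] uses only each player's own convexity, and it fails as stated for $m\ge2$. On $[-1,1]^2$, take Bernoulli losses with means
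$$
\mathcal L_i^0=\tfrac12+\tfrac1{16}\big(\theta^i-(1-16\eta)\theta^{-i}\big)^2,\qquad \mathcal L_i=\mathcal L_i^0-\eta\theta^i .
$$
For small $\eta>0$, the maps are within $\eta$ in total variation, and all risks are $\frac18$-strongly convex in the player's own action. The equilibria are nevertheless $(0,0)$ and $(\frac12,\frac12)$.

## 4 Special Case: Single-player Performative Prediction

For $m=1$, $J$ is the Hessian $H$ of the performative risk, and the gradient of that risk vanishes at $\theta_{PO}$. Theorems 2 and 3 give the following.

**Corollary 2.** *At an interior single-player map, the optimal half-length for $\langle b,\theta_{PO}\rangle$, in the sense of Theorem 3, is*
$$
(1+o(1))\,C_s\,\|H^{-1}b\|\,M^{1/s}\Big(\frac{z\sigma}{\sqrt N}\Big)^{1-1/s}.
$$
*For the optimal risk $\mathcal L(\theta_{PO})$ it is $(1+o(1))\,z\sigma/\sqrt N$.*

The first formula has no separate dimension factor. Algorithm 1 uses only observed losses, so the formula is also the exact constant for the Kiefer–Wolfowitz problem with bounded observations and unknown noise distribution.

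## References

[1] Z. Zhang, X. Hou, L. Zhang. Unified inference framework for single and multi-player performative prediction: method and asymptotic optimality. arXiv:2602.03049, 2026.

[2] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[3] A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, L. Ratliff. Multiplayer performative prediction: learning in decision-dependent games. JMLR, 2023.

[4] L. Lin, T. Zrnic. Plug-in performative optimization. ICML, 2024.

[5] J. Cutler, M. Díaz, D. Drusvyatskiy. Stochastic approximation with decision-dependent distributions: asymptotic normality and optimality. JMLR, 2024.

[6] X. Li, Y. Li, H. Zhong, L. Lei, Z. Deng. Statistical inference under performativity. 2025.

[7] T. Gao, G. Wen, H. Zhong, L. Lei, W. Su, Z. Deng. Inference under performativity: from policy feedback to self-evolving systems. arXiv:2611.00438, 2026.

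[8] J. Kiefer, J. Wolfowitz. Stochastic estimation of the maximum of a regression function. Ann. Math. Statist., 1952.

[9] V. Fabian. Stochastic approximation of minima with improved asymptotic speed. Ann. Math. Statist., 1967.

[10] B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm., 1990.

[11] A. Akhavan, E. Chzhen, M. Pontil, A. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159, 2023.

[12] H. Zhang et al. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

[13] T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[14] H. Lam, H. Li, X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.

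[15] A. Mokkadem, M. Pelletier. A companion for the Kiefer–Wolfowitz–Blum stochastic approximation algorithm. Ann. Statist., 2007.

[16] E. Belitser, S. Ghosal, H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. Ann. Statist., 2012.

[17] M. Bravo, D. Leslie, P. Mertikopoulos. Bandit learning in concave $N$-person games. NeurIPS, 2018.

[18] D. Drusvyatskiy, M. Fazel, L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. arXiv:2111.09456, 2021.

[19] D. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.

[20] M. Low. On nonparametric confidence intervals. Ann. Statist., 1997.

[21] T. Armstrong, M. Kolesár. Optimal inference in a class of regression models. Econometrica, 2018.

[22] G. Elfving. Optimum allocation in linear regression theory. Ann. Math. Statist., 1952.

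[23] T. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.

[24] A. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. 1939; Amer. Math. Soc. Transl., 1949.

[25] S. Stechkin. Best approximation of linear operators. Math. Notes, 1967.

[26] A. Rodomanov, Y. Nesterov. Smoothness parameter of power of Euclidean norm. J. Optim. Theory Appl., 2020.

[27] O. Heinävaara. Tracial joint spectral measures. Preprint, 2023.

[28] J. Peetre. Exact interpolation theorems for Lipschitz continuous functions. Ricerche Mat., 1969.

[29] H. Whitney. Differentiable even functions. Duke Math. J., 1943.

[30] S. Banach. Über homogene Polynome in $(L^2)$. Studia Math., 1938.

## A Theoretical proofs

### A.1 Analytic lemmas

#### Proof of Lemma 1

Let $C_{s,R}$ be the supremum of $f'(0)$ over functions on $[-R,R]$ with $\|f\|_\infty\le1$ and $[f]_s\le1$. Taylor's formula and equivalence of norms on polynomials bound the derivatives of these functions up to order $\lceil s\rceil-1$, uniformly in $R\ge1$. Hence $C_{s,R}$ is finite. It is nonincreasing in $R$ and at least $C_s$.

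By Arzelà–Ascoli, near-maximizers with $R\to\infty$ have a subsequence converging locally, together with these derivatives, to an admissible function on $\mathbb R$. Thus $C_{s,R}\downarrow C_s$.

Let $E=\{f:[f]_s<\infty\}$, and give $C[-R,R]\times E$ the seminorm $\max(\|f\|_\infty,[g]_s)$. On the diagonal, the functional $(f,f)\mapsto f'(0)$ has norm $C_{s,R}$. The Hahn–Banach and Riesz theorems give
$$
f'(0)=\int f\,d\nu+Tf,\qquad |Tf|\le B_R[f]_s,\qquad A_R+B_R=C_{s,R},
$$
where $A_R$ is the total variation of the signed measure $\nu$.

Taking $f=1$ shows that $\nu$ has total mass zero. Taking $f(t)=\sin(\omega t)$ gives $\omega\le A_R+C_{s,1}[\sin]_s\,\omega^s$. A fixed small $\omega$ then shows that $\inf_RA_R>0$. The Jordan decomposition of $\nu$ yields (2). ∎

#### Proof of Lemma 2

We use two classical facts. A smooth even function can be written as $F(t)=\phi(t^2)$ with $\phi$ smooth [29], so $F^\circ$ is smooth. The norm of a symmetric multilinear form $T$ on Euclidean space equals $\sup_{\|e\|=1}|T(e,\dots,e)|$ [30].

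**Integer orders.** We claim that, for every integer $n\ge2$,
$$
\sup\|D^nF^\circ\|\le\|F^{(n)}\|_\infty.\tag{5}
$$
It suffices to bound the $n$th derivative along each unit-speed line. After a shift of the parameter, the restriction of $F^\circ$ to such a line is $U(t,y)=\phi(t^2+y)$ for some $y\ge0$. Put $w=\partial_t^nU$, so that $w(t,0)=F^{(n)}(t)$.

From $U_t=2tU_y$ we get $U_y(t,y)=\frac12\int_0^1U_{tt}(xt,y)\,dx$. Differentiating $n$ times in $t$ gives
$$
w_y(t,y)=\frac12\int_0^1x^nw_{tt}(xt,y)\,dx.\tag{6}
$$
For $t\ne0$, two integrations by parts turn this into
$$
w_y-\frac{w_t}{2t}=-\frac{n(n-1)}{2t^2}\int_0^1x^{n-2}\big(w(t,y)-w(xt,y)\big)\,dx.\tag{7}
$$

Fix $\varepsilon,R>0$, and maximize $w-\varepsilon y$ over the compact set $Q=\{y\ge0,\ t^2+y\le R\}$. Suppose a maximizer $(t,y)$ has $y>0$. Near this point, the parabola on which $t^2+y$ is constant lies in $Q$.

- If $t\ne0$, the first derivative along the parabola vanishes, so the left side of (7) equals $\varepsilon$. The points $(xt,y)$ belong to $Q$, so the right side is at most zero. This is a contradiction.
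- If $t=0$, decreasing $y$ shows that $w_y\ge\varepsilon$. The second derivative along the parabola gives $w_{tt}\le2(w_y-\varepsilon)$. But (6) gives $w_{tt}=2(n+1)w_y$, which is again a contradiction.

The maximum is therefore attained at $y=0$. Let $\varepsilon\to0$ and $R\to\infty$, and repeat the argument for $-w$. This proves (5).

**Fractional orders.** Let $q=n+\beta$ with $0<\beta<1$. By homogeneity it suffices to treat $[F]_q\le1$. Put $f=F^{(n)}$. Fix $x\ne x'$ and set
$$
\rho=\|x-x'\|,\qquad L=\beta\rho^{\beta-1},\qquad 2K=(1-\beta)\rho^\beta .
$$
Concavity of $t^\beta$ gives $|f(t)-f(t')|\le L|t-t'|+2K$. Hence
$$
f_1(t)=K+\inf_{t'}\{f(t')+L|t-t'|\}
$$
is $L$-Lipschitz and satisfies $\|f-f_1\|_\infty\le K$. After symmetrizing and convolving with a narrow even kernel, we may take $f_1$ smooth, $L$-Lipschitz, of the same parity as $f$, and within $K+\varepsilon$ of $f$.

Let $F_1$ be the $n$-fold integral of $f_1$ from zero, which is even. Apply (5) to $F-F_1$ at order $n$, and to $F_1$ at order $n+1$. This gives
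$$
\|D^nF^\circ(x)-D^nF^\circ(x')\|\le2(K+\varepsilon)+L\rho=\rho^\beta+2\varepsilon .
$$
Let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 2

In this section, constants $C$ do not depend on $N$ or on $\mathcal D\in\mathscr D$.

**Lemma 3 (Pilot).** *With $o(N)$ deployments one can construct $\tilde\theta,\hat J,\hat w$ and $\hat\sigma_i\in[1/\log N,1]$ with the following property. Put $x=\tilde\theta-\theta_{PO}$ and $\zeta=\gamma/(20d)$. With probability tending to one uniformly over $\mathscr D$,*
$$
\|x\|\le CN^{-\kappa/2}\log N,\qquad \|\hat w-\nabla W(\theta_{PO})\|\le CN^{-1/4}\log N,
$$
$$
\|\hat J-J\|\le CN^{-\zeta},\qquad \|G(\tilde\theta)-\hat Jx\|\le CN^{-\zeta}\|x\|,\qquad |\hat\sigma_i-\sigma_i(\tilde\theta)|\le C/\log N .
$$

*Proof.* By Hoeffding's inequality, $n$ fresh deployments of one point estimate all $m$ risks within $\sqrt{(\log N)/n}$, except with probability $2mN^{-2}$. We use $O(\sqrt N)$ points, so we may assume that all these bounds hold.

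*Grid search.* Take the points of $N^{-1/(2d)}\mathbb Z^d$ that lie in $\Theta$ at distance at least $r/2$ from its boundary. Estimate $G$ at each by forward differences with step $N^{-1/16}$, using $\lceil N^{1/4}\rceil$ deployments per value. The error is $O(N^{-1/16}\sqrt{\log N})$, and the total cost is $O(N^{3/4})$.

Let $\theta_0$ minimize the norm of the estimate. Some grid point has $\|G\|=O(N^{-1/(2d)})$, and strong monotonicity gives $\mu\|\theta-\theta_{PO}\|\le\|G(\theta)\|$. Hence $\|\theta_0-\theta_{PO}\|\le N^{-1/(20d)}$ for large $N$.

The remaining steps use a bounded number of points. Each is deployed $\lceil N/\log N\rceil$ times, which gives accuracy $\epsilon_N=N^{-1/2}\log N$.

*Jacobian.* Second differences at $\theta_0$ with step $N^{-1/8}$ give $\hat J$ with
$$
\|\hat J-J\|\le C(N^{-\zeta}+N^{-\gamma/8}+N^{1/4}\epsilon_N)\le CN^{-\zeta}.
$$
Thus $\|\hat J^{-1}\|\le2/\mu$ for large $N$. Whenever $\|\theta-\theta_{PO}\|\le N^{-1/(20d)}$, we also have
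$$
\|G(\theta)-\hat J(\theta-\theta_{PO})\|\le CN^{-\zeta}\|\theta-\theta_{PO}\| .
$$

*Refinement.* Iterate $\theta_{j+1}=\theta_j-\hat J^{-1}\hat G(\theta_j)$. Each coordinate of $\hat G$ uses a fixed difference formula that is exact for polynomials of degree at most $\lceil s\rceil-1$, with step $\epsilon_N^{1/s}$. Own smoothness bounds its error by $C\epsilon_N^\kappa$. Therefore
$$
\|\theta_{j+1}-\theta_{PO}\|\le CN^{-\zeta}\|\theta_j-\theta_{PO}\|+C\epsilon_N^\kappa .
$$
Let $\tilde\theta$ be the iterate after $\lceil1/\zeta\rceil$ steps.

Finally, obtain $\hat w$ by forward differences of $W$ at $\tilde\theta$ with step $N^{-1/4}$. Let $\hat\sigma_i$ be the larger of $1/\log N$ and the sample standard deviation at $\tilde\theta$. Hoeffding's inequality for $\ell_i$ and $\ell_i^2$ gives the last bound. ∎

*Proof of Theorem 2.* Condition on a pilot outcome satisfying Lemma 3. For large $N$ all deployments are feasible, because $h_i\log N\to0$. Also $p>0$: if $c\ne0$ then $p_0>0$, and if $c=0$ then $\hat w=b\ne0$.

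**Linearization.** Since $\hat J^\top\hat a=\hat w$, Taylor's formula gives
$$
\big|W(\tilde\theta)-\langle\hat a,G(\tilde\theta)\rangle-\psi\big|
\le C\|x\|\big(N^{-1/4}\log N+\|x\|+N^{-\zeta}\|\hat a\|\big)=o(\bar v/\log N).
$$
The last step uses $\kappa>1/2$.

Apply (2) to $t\mapsto\mathcal L_i(\tilde\theta^i+h_ite_i,\tilde\theta^{-i})$, whose seminorm is at most $M_ih_i^s$. A value recorded by player $i$ in Step 4 then has mean within $B\|\hat a_i\|M_ih_i^{s-1}$ of $-\langle\hat a_i,G_i(\tilde\theta)\rangle$. Consequently
$$
\hat\psi-\psi=S+\Delta+o(\bar v/\log N),\qquad|\Delta|\le\hat\Delta,\tag{8}
$$
where $S$ is a sum of at most $mN$ independent centered variables. Let $v^2=\operatorname{Var}S$.

Since $\hat\sigma_i\ge1/\log N$, the recorded values have range at most $p_0\log N$ in Step 3 and $p_i\log N$ in Step 4. Moreover $n_i\ge N'p_i/(2p)$ and $p\le C\sqrt N\,\bar v$. Each summand of $S$ is therefore bounded by
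$$
\varrho=C\bar vN^{-1/2}\log N .
$$
The estimator $\hat v^2$ is unbiased for $v^2$ and has variance at most $CN\varrho^4$. Hence, uniformly,
$$
|\hat v-v|=O_P(N^{1/4}\varrho)=o_P(\bar v/\log N).\tag{9}
$$

**Part 1.** By (8) and (9), each noncoverage probability is at most
$$
\mathbb P\big(\pm S>zv+\bar v/(2\log N)\big)+o(1).
$$
If $v\ge\bar v/\log^2N$, the Berry–Esseen inequality bounds the probability by $\alpha/2+C\varrho/v=\alpha/2+o(1)$. Otherwise Chebyshev's inequality bounds it by $4/\log^2N$. Both bounds are uniform over $\mathscr D$.

**Part 2.** Fix a nondegenerate map. Then $\hat a\to a$ and $\hat\sigma_i\to\sigma_i$. All deployments in Steps 3 and 4 approach $\theta_{PO}$, so the variance of each loss observed by player $i$, including the randomness of $T^\pm$, tends to $\sigma_i^2$. Thus
$$
v^2=(1+o(1))\sum_{i=0}^m\frac{p_i^2}{2n_i}=(1+o(1))\frac{p^2}N .
$$
For the second equality, the upper bound follows from $2n_i\ge N'p_i/p$. The lower bound follows from Cauchy–Schwarz and $\sum_i2n_i\le N$.

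The choice of $h_i$ gives the identity
$$
\hat\Delta+\frac{up}{\sqrt N}=(A+B)\sum_i\|\hat a_i\|M_i^{1/s}\Big(\frac{u\hat\sigma_i}{\sqrt N}\Big)^\kappa+\frac{up_0}{\sqrt N}.
$$
If $a\ne0$, the right side is $(1+o(1))\Omega_N(u)$ by Lemma 1. If $a=0$, then $c\ne0$, so $\tau>0$. In that case $\|\hat a\|\le CN^{-1/4}\log N$, the sum is $o(N^{-1/2})$, and the same conclusion holds.

In both cases $v$, $\bar v$ and $\Omega_N(u)$ have the same order, since $\inf_RA_R>0$. Together with (9), this proves part 2.

**Part 3.** We have $\varrho/v\to0$, so $S/v\xrightarrow{d}N(0,1)$. At a flat map, the seminorms used to bound $\Delta$ are $o(h_i^s)$, so $\Delta=o(v)$. If $a=0$, then $\hat\Delta=o(N^{-1/2})$ and $\sqrt Nv\to\tau$. The claims follow from (8) and (9). ∎

### A.3 Proofs of Theorem 3 and Corollary 1

Given a map $\mathcal D$ and functions $f=(f_1,\dots,f_m)$ with $|f_i(\theta)|\le\sigma_i^2(\theta)$, define the *tilted map* $\mathcal D^f$ by
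$$
\frac{d\mathcal D_i^f(\theta)}{d\mathcal D_i(\theta)}(Z^i)=1+\frac{f_i(\theta)}{\sigma_i^2(\theta)}\big(\ell_i(\theta,Z^i)-\mathcal L_i(\theta)\big),\tag{10}
$$
with $0/0=0$. These are probability densities, and the tilted risks are exactly $\mathcal L_i+f_i$.

**Lemma 4 (Testing under adaptive deployment).** *Suppose that, uniformly in $\theta$,*
$$
\frac{|f_{N,i}(\theta)|}{\sigma_i^2(\theta)}=O(N^{-1/2}),\qquad N\sum_i\frac{f_{N,i}(\theta)^2}{\sigma_i^2(\theta)}\le u^2 .
$$
*For any policies, let $P_N$ and $Q_N$ be the laws of the experiment under $\mathcal D$ and $\mathcal D^{f_N}$. If events $E_N$ satisfy $\liminf Q_N(E_N)\ge\Phi(z)$, then $\liminf P_N(E_N)\ge\Phi(z-u)$.*

*Proof.* Define $\iota(\theta)\ge0$ by
$$
\iota(\theta)^2=\frac{u^2}N-\sum_i\frac{f_{N,i}(\theta)^2}{\sigma_i^2(\theta)} .
$$
Add to round $t$ a conditionally independent random sign, with mean zero under $P_N$ and mean $\iota(\theta_t)$ under $Q_N$. The policy ignores these signs, so the probabilities of $E_N$ do not change.

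The policy's own randomization cancels from the likelihood ratio, which is
$$
L_N=\prod_{t=1}^N\prod_{i=0}^m(1+\xi_{ti}).
$$
Here $i=0$ corresponds to the sign, and the other factors come from (10). Under $P_N$, given the past and $\theta_t$, the $\xi_{ti}$ are independent, centered and $O(N^{-1/2})$. Their variances sum to exactly $u^2/N$.

The martingale central limit theorem gives $\sum\xi_{ti}\xrightarrow{d}N(0,u^2)$. The difference $\sum\xi_{ti}^2-u^2$ is a sum of $N$ martingale increments of size $O(1/N)$, so it tends to zero in probability. Therefore $L_N\xrightarrow{d}e^{uX-u^2/2}$ with $X\sim N(0,1)$.

Take $K=e^{u(u-z)-u^2/2}$. Then
$$
Q_N(E_N)-KP_N(E_N)\le\mathbb E_{P_N}(L_N-K)_+=1-\mathbb E_{P_N}\min(L_N,K).
$$
The right side converges to $\Phi(z)-K\Phi(z-u)$, which proves the lemma. ∎

**Lemma 5 (Least favourable perturbation).** *Let $\mathcal D$ be flat with $a\ne0$. Fix $\lambda_i>0$ and*
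$$
0<\Gamma<C_s\sum_i\|a_i\|M_i^{1/s}\lambda_i^\kappa .
$$
*There are $g_i\in C_c^\infty(\mathbb R^d)$ with $\sup_x\sum_ig_i(x)^2/\lambda_i^2<1$ such that, for all small $\eta>0$, the functions*
$$
f_i(\theta)=\eta\,g_i\big((\theta-\theta_{PO})/\eta^{1/s}\big)
$$
*satisfy $\mathcal D^f\in\mathscr D^{\rm joint}$ and $\psi(\mathcal D^f)\ge\psi(\mathcal D)+\Gamma\eta^\kappa$.*

*If $\mathcal D$ is only interior, the same holds with $M_i$ replaced by $M_i-[\mathcal L_i]_s$ in the bound on $\Gamma$.*

*Proof.* **One variable.** There are odd $\varphi\in C_c^\infty(\mathbb R)$ with $\|\varphi\|_\infty<1$, $[\varphi]_s<1$ and $\varphi'(0)$ arbitrarily close to $C_s$. To see this, take the odd part of a near-maximizer and convolve it with a narrow even kernel. Neither operation increases the two norms, and all derivatives become bounded.

Next multiply by $\chi(t/T)$, where $\chi$ is a smooth even cutoff with values in $[0,1]$ that equals one near zero. By the Leibniz rule, this increases the seminorm by $o(1)$ as $T\to\infty$. Finally multiply by a constant slightly below one.

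**Several players.** Write $a_i=\|a_i\|e_i$ with $\|e_i\|=1$, and define
$$
\varphi_i(t)=\lambda_i\,\varphi\big((M_i/\lambda_i)^{1/s}t\big),\qquad 
g_i(x)=-\frac{\langle e_i,x^i\rangle}{\|x\|}\,\varphi_i(\|x\|),\qquad g_i(0)=0 .
$$
Let $F_i$ be an antiderivative of $\varphi_i$, which is even. Then $-g_i$ is the derivative of $F_i^\circ$ in the unit direction $e_i$ of block $i$. Hence $g_i$ is smooth, and Lemma 2 gives
$$
[g_i]_s\le[F_i^\circ]_{s+1}\le[\varphi_i]_s<M_i .
$$
Moreover,
$$
\sum_i\frac{g_i(x)^2}{\lambda_i^2}\le\|\varphi\|_\infty^2\sum_i\frac{\|x^i\|^2}{\|x\|^2}=\|\varphi\|_\infty^2<1 .
$$
Put $q=(\nabla_ig_i(0))_i$. For $\varphi'(0)$ close enough to $C_s$,
$$
-\langle a,q\rangle=\varphi'(0)\sum_i\|a_i\|M_i^{1/s}\lambda_i^\kappa>\Gamma .
$$

**Membership in the class.** Put $h=\eta^{1/s}$. The $f_i$ are $O(\eta)$ and are supported within $O(h)$ of $\theta_{PO}$, where the variances are bounded below. So (10) is well defined for small $\eta$.

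The norm of $f_i$ in condition 2 of Assumption 1 is $O(h^{s-2-\gamma})=o(1)$. Thus condition 2 and $\mu$-strong monotonicity are preserved. Also $[f_i]_s\le[g_i]_s<M_i$. We check that $[\mathcal L_i+f_i]_s\le M_i$ for small $\eta$.

- If $s$ is an integer, flatness gives $D^s\mathcal L_i=o(1)$ on the support of $f_i$. Outside that support nothing changes.
- If $s$ is not an integer, consider the quotient defining $[\cdot]_s$. For pairs at distance at most $\sqrt h$, the quotient of $\mathcal L_i$ is $o(1)$. For all other pairs, the quotient of $f_i$ is $o(1)$.
- For the last assertion of the lemma, use the triangle inequality.

**The shift of the target.** Let $G^f$ and $\theta^f$ be the gradient map and equilibrium of the tilted game. We have $G^f(\theta_{PO})=\eta^\kappa q$. Strong monotonicity gives $\|\theta^f-\theta_{PO}\|\le\eta^\kappa\|q\|/\mu$. The boundary condition therefore persists, and $G^f(\theta^f)=0$.

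Since $DG^f\to J$ uniformly on the segment between the two equilibria,
$$
\theta^f-\theta_{PO}=-\eta^\kappa\big(J^{-1}q+o(1)\big).
$$
The function $W$ itself changes by $O(\eta)=o(\eta^\kappa)$. Hence $\psi(\mathcal D^f)-\psi(\mathcal D)=\eta^\kappa(-\langle a,q\rangle+o(1))$. ∎

*Proof of Theorem 3.* **Part 1.** Fix a flat map and $u'>u$. We construct tilts in $\mathscr D^{\rm joint}$ that satisfy Lemma 4 with $u'$ and raise $\psi$ by at least $\Omega_N(u)$ for large $N$.

If $a\ne0$, apply Lemma 5 with $\eta=N^{-1/2}$ and $\lambda_i=u'\sigma_i$. Choose an admissible $\Gamma>C_s\sum_i\|a_i\|M_i^{1/s}(u\sigma_i)^\kappa$. The supports shrink to $\theta_{PO}$, so continuity of the variances gives the hypotheses of Lemma 4.

If $a=0$, take
$$
f_{N,i}(\theta)=\frac{u\,c_i\sigma_i^2}{\tau\sqrt N}\,\chi(\theta),
$$
where $\chi$ is a fixed smooth cutoff with values in $[0,1]$ that equals one near $\theta_{PO}$. For a small enough support, the hypotheses of Lemma 4 hold with $u'$. The tilted map is eventually in $\mathscr D^{\rm joint}$ and has the same equilibrium. Its target is larger by $u\tau/\sqrt N=\Omega_N(u)$.

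In both cases, honesty under the tilted maps gives
$$
\liminf_NQ_N\big(\psi_N^+\ge\psi(\mathcal D)+\Omega_N(u)\big)\ge\Phi(z).
$$
Apply Lemma 4 and let $u'\downarrow u$ to obtain (3). Replacing $W$ by $-W$ gives the bound for the lower endpoint.

For Algorithm 1 with tuning value $u$, Theorem 2 and its proof give
$$
\frac{\psi_N^+-\psi-\Omega_N(u)}{\hat v}\xrightarrow{d}N(z-u,1).
$$
So equality holds in (3), and the lower endpoint is symmetric.

**Part 2.** Apply part 1 to both endpoints with $u=\rho z$. The two events occur together with limiting probability at least $2\Phi(z-u)-1$. Since $\Omega_N(\rho z)\ge\rho\,\Omega_N(z)$, this gives (4).

**Part 3.** Only integer $s\ge3$ needs an argument. Write $x=\theta-\theta_{PO}$, and let $P_i(x)$ be the homogeneous degree-$s$ Taylor term of $\mathcal L_i$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Put $\chi_T(x)=\chi_0(T^{-1}\log\|x\|)$ and $\chi_T(0)=1$.

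For $T\ge1$ and $1\le j\le s$, we have $\|D^j\chi_T(x)\|\le C/(T\|x\|^j)$. Tilt by $f_i=-P_i\chi_T$, which is supported in $\|x\|\le e^{-T}$. On that ball, as $T\to\infty$,
$$
D^s(\mathcal L_i+f_i)=(1-\chi_T)\,D^s\mathcal L_i(\theta_{PO})+o(1).
$$
So $[\mathcal L_i+f_i]_s<M_i$ for large $T$. The $s$th derivative vanishes exactly at $\theta_{PO}$, because $f_i=-P_i$ nearby.

The derivatives of $f_i$ of order at most two tend uniformly to zero, and its third derivative stays bounded. Since $\gamma<1$, the other strict inequalities also persist. Finally, $f_i$ and its first two derivatives vanish at $\theta_{PO}$. The tilted map is therefore flat and has the same $\theta_{PO}$, $\psi$, $J$, $a$ and $\sigma_i$. By (10), it converges to the original map in total variation, uniformly in $\theta$. ∎

*Proof of Corollary 1.* The condition $\nabla W(\theta_{PO})=0$ is equivalent to $a=0$. Theorem 2 gives both upper bounds. If $a\ne0$, repeat the proof of (4) using the last assertion of Lemma 5. Every honest interval then has length at least a constant times $N^{-\kappa/2}$, with probability bounded away from zero. ∎

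### A.4 Proof of Theorem 4

The lower bound is Lemma 5 when $a\ne0$, and is trivial when $a=0$.

For the upper bound, let $\mathcal D$ be any map in the supremum. Write $\theta$ and $\theta^0$ for the equilibria of $\mathcal D$ and $\mathcal D^0$, and put $\delta_i=\mathcal L_i-\mathcal L_i^0$. Fix $R\ge1$ and set $h_i=(\lambda_i\eta/M_i)^{1/s}$.

Apply (2) to $t\mapsto\delta_i(\theta^i+h_ite,\theta^{-i})$ for unit vectors $e$. This gives
$$
\|\nabla_i\delta_i(\theta)\|\le\frac{A_R\lambda_i\eta}{h_i}+B_RM_i'h_i^{s-1},\tag{11}
$$
where $M_i'$ is the seminorm of $\delta_i(\cdot,\theta^{-i})$ on the ball of radius $Rh_i$ around $\theta^i$.

We always have $M_i'\le2M_i$. Since $G^0(\theta)=-(\nabla_i\delta_i(\theta))_i$, inequality (11) and strong monotonicity give $\|\theta-\theta^0\|=O(\eta^\kappa)$. The balls therefore shrink to $\theta^0$, and flatness improves the bound to $M_i'\le M_i+o(1)$, uniformly in $\mathcal D$.

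Taylor expansion of $W^0$ and $G^0$ gives
$$
\psi(\mathcal D)-\psi(\mathcal D^0)=\langle a,G^0(\theta)\rangle+o(\eta^\kappa).
$$
By (11), the absolute value of this difference is at most
$$
(A_R+B_R)\sum_i\|a_i\|M_i^{1/s}(\lambda_i\eta)^\kappa+o(\eta^\kappa).
$$
Divide by $\eta^\kappa$, let $\eta\to0$, and then let $R\to\infty$. ∎
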